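# Size-Independent Stabilization and Uniform-in-Time Propagation of Chaos for Monitored Ising Qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chalal, Amini, Amini and Laurière stabilize continuously monitored Ising qubits in the mean-field limit. We prove stabilization of the $N$-qubit system itself. Suppose that the interaction commutes with the measurements and has uniformly bounded local fields. Then, for any initial state and any positive detection efficiency, local feedback drives each qubit to its target exponentially fast in expectation, with constants independent of $N$. The product target is prepared in time $O(\log N)$, and no uniformly bounded control of the same actuators has a smaller worst-case order. For feedback proportional to the infidelity, each agent only needs a $2\times2$ filter driven by its own record. For this implementation, with the mean-field Ising coupling, a common target and identical product initial data, we prove propagation of chaos uniformly in time. The error on observables of $k$ qubits and their records is $O(k/N)$, and the order in $N$ is optimal.

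## I. Introduction

A continuously measured qubit collapses to a random eigenstate of the measured observable. Feedback based on the quantum filter [2] can select this eigenstate [3], [4]. For a system of fixed size, almost sure exponential convergence was proved in [5], and extended to inexact and reduced filters in [6], [7]. Exponential convergence in expectation was obtained in [8] with controls containing a white-noise term. These results do not describe how the convergence depends on the number of interacting qubits.

Mean-field theory addresses large systems. Kolokoltsov derived the mean-field filtering equation for pure states and introduced quantum mean-field games [9], [10]; see also [11], [12]. Guo [13] treats mixed states and inefficient detection, for general finite-dimensional models without feedback. His rate for conditional states is $N^{-1/4}$, or $N^{-1/2}$ for faithful initial states. These limits hold on bounded time intervals, so they do not transfer stability to finite $N$. The review [14] lists uniform-in-time estimates under stabilizing feedback as an open problem.

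Our starting point is the stabilization theorem of Chalal, Amini, Amini and Laurière [1, Theorem 2]. Using the almost sure result of [5], it gives exponential convergence for the mean-field Ising equation with perfect detection. For finite systems, [1] states convergence for two qubits and illustrates it numerically.

Our first objective is to prove stabilization for every $N$. Theorem 1 gives a finite-time exponential bound for each qubit, with constants independent of $N$. It allows entangled initial states, individual targets, inefficient detection, and any diagonal interaction with bounded local fields. The obstacle is that the records of the other qubits add noise to each reduced state, with a variance that can grow with $N$. We construct a strict Lyapunov function that is concave in the reduced state, so this noise can only lower its drift. Theorem 2 shows that the resulting preparation time $O(\log N)$ has the optimal order among uniformly bounded controls.

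In the second part, the agents share a target and an initial state, and each runs the mean-field filter, with proportional feedback, on its own record. For the coupling of [1], Theorem 3 compares this system with its mean-field limit on the whole half-line. This answers the question in [14] for this model and implementation.

Several ingredients come from earlier work. The square-root behavior of our Lyapunov function near the target follows [5], [8]. Purification and a common reference measure are used for mean-field limits in [13]. Counting excitations goes back to [15], [16]. For closed systems, the rate $1/N$ is proved in [17], and decay of the limiting solution is used to control long times in [18]. The rate $k/N$ for classical diffusions is due to Lacker [19].

*Organization.* Section II fixes notations. Section III describes the dynamics and the feedback laws. Section IV proves stabilization and the lower bound on the preparation time. Section V proves propagation of chaos, and Section VI concludes.

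## II. Notations

We write $[N]=\{1,\dots,N\}$. The Pauli matrices are $\sigma_x,\sigma_y,\sigma_z$, and $\sigma^x_l,\sigma^y_l,\sigma^z_l$ are their copies on qubit $l$. More generally, $O_l$ is the operator $O$ acting on the $l$-th tensor factor. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$. We set $\rho_e=\mathrm{diag}(1,0)$ and $\rho_g=\mathrm{diag}(0,1)$.

A qubit state $\gamma$ has Bloch coordinates $x=\mathrm{tr}(\gamma\sigma_x)$, $y=\mathrm{tr}(\gamma\sigma_y)$, $z=\mathrm{tr}(\gamma\sigma_z)$. Given a target $\varrho^\star\in\{\rho_g,\rho_e\}$, its infidelity and fidelity are
$$p=1-\mathrm{tr}(\gamma\varrho^\star),\qquad q=1-p .$$
Positivity gives $|x|,|y|\le2\sqrt{pq}$. These symbols inherit the hats and indices of the state.

For a real Itô process $\xi$, we denote its drift by $\mathfrak d[\xi]$ and the time derivative of its quadratic variation by $\mathfrak v[\xi]$. Positive constants $c,C$ may change from line to line. They never depend on $N$ or on time.

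## III. N-Body and Mean-Field Dynamics

### A. Filtering equation

Let $\mathbf H^N$ be a Hamiltonian on $(\mathbb C^2)^{\otimes N}$ commuting with every $\sigma^z_l$. For each $l$, write $\mathbf H^N=\mathbf H'_l+\sigma^z_l\mathbf F_l$, where $\mathbf H_l'$ and $\mathbf F_l$ act on the other qubits. We say that the *local fields are bounded by* $\Lambda$ if $\|\mathbf F_l\|\le\Lambda$ for all $l$.

The Ising Hamiltonian $\sum_lh_l\sigma^z_l+\sum_{l<j}J_{lj}\sigma^z_l\sigma^z_j$ has this property with $\Lambda=\max_l(|h_l|+\sum_{j\ne l}|J_{lj}|)$. One can take $\Lambda=1$ for the coupling of [1],
$$\mathbf H^N=\frac1N\sum_{l<j}\sigma^z_l\sigma^z_j. \tag{1}$$

Each qubit is monitored along $z$ with efficiency $\eta\in(0,1]$ and driven along $x$. The conditional state and the records satisfy
$$\begin{aligned}
\mathrm d\boldsymbol\rho_t&=\mathcal L_t[\boldsymbol\rho_t]\,\mathrm dt+\sqrt\eta\sum_l\big(\{\sigma^z_l,\boldsymbol\rho_t\}-2z^l_t\boldsymbol\rho_t\big)\mathrm dW^l_t,\\
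\mathrm dY^l_t&=\mathrm dW^l_t+2\sqrt\eta\,z^l_t\,\mathrm dt,
\end{aligned}\tag{2}$$
where
$$\mathcal L_t[\varrho]=-\mathrm i\Big[\mathbf H^N+\sum_l\alpha_{t,l}\sigma^x_l,\varrho\Big]+\sum_l(\sigma^z_l\varrho\,\sigma^z_l-\varrho).$$
The $W^l$ are independent Wiener processes, and $z^l_t$ refers to the reduced state $\rho^l_t$ of qubit $l$. A control is *admissible* if it is a bounded progressively measurable function of the records.

We use the standard linear form of (2), see [20]. Let $\mathbb Q$ be the measure under which the $Y^l$ are independent Wiener processes, and solve
$$\mathrm d\boldsymbol\vartheta_t=\mathcal L_t[\boldsymbol\vartheta_t]\,\mathrm dt+\sqrt\eta\sum_l\{\sigma^z_l,\boldsymbol\vartheta_t\}\,\mathrm dY^l_t,\qquad\boldsymbol\vartheta_0=\boldsymbol\rho_0. \tag{3}$$
Then $\boldsymbol\rho_t=\boldsymbol\vartheta_t/\mathrm{tr}\,\boldsymbol\vartheta_t$, and the physical law $\mathbb P$ of the records up to time $t$ has density $\mathrm{tr}\,\boldsymbol\vartheta_t$ with respect to $\mathbb Q$. The symbol $\mathbb E$ denotes physical expectation.

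### B. Feedback laws

Agent $l$ has a target $\varrho_l^\star\in\{\rho_g,\rho_e\}$, and $\boldsymbol\varrho^\star=\bigotimes_l\varrho_l^\star$. An agent with target $\varrho^\star$ uses the law
$$u(\gamma)=\kappa_1\big(1-\mathrm{tr}(\gamma\varrho^\star)\big)-\mathrm i\kappa_2\,\mathrm{tr}\big([\sigma_x,\gamma]\varrho^\star\big),\qquad\kappa_1>0,\ \kappa_2\ge0. \tag{4}$$
Given a deterministic measurable field $m_t$, consider the one-qubit equation
$$\mathrm d\gamma_t=\big(-\mathrm i[m_t\sigma_z+u(\gamma_t)\sigma_x,\gamma_t]+\sigma_z\gamma_t\sigma_z-\gamma_t\big)\mathrm dt+\sqrt\eta\big(\{\sigma_z,\gamma_t\}-2z_t\gamma_t\big)\mathrm dW_t. \tag{5}$$
We study three closed loops.

- **(R) Reduced-state feedback.** In (2), $\alpha_{t,l}=u(\rho^l_t)$, as in [1].
- **(F) Local filters.** Here $\kappa_2=0$ and $\alpha_{t,l}=u(\hat\gamma^l_t)$. The filter $\hat\gamma^l$ solves (5) with $\mathrm dW_t$ replaced by $\mathrm dY^l_t-2\sqrt\eta\,\hat z^l_t\,\mathrm dt$. Each agent may choose any $\hat\gamma^l_0\ne\varrho^\star_l$ and any field with $|m_t|\le\Lambda$.
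- **(M) Mean-field equation.** This is (5) with $m_t=\mathbb E[z_t]$. Its record is $\bar Y_t=W_t+2\sqrt\eta\int_0^tz_s\,\mathrm ds$.

Implementing (R) requires the full $2^N\times2^N$ filter. In (F), an agent needs neither the initial state, nor the couplings, nor the other records.

The coefficients are Lipschitz on the compact state spaces. The closed loops are therefore well posed by the usual argument [3], completed for (M) by the fixed point of [1], [11].

*Remark 1.* The commutator in [1, Theorem 2] is printed with $\sigma_y$. We use the actuator $\sigma_x$, as in the two-qubit laws of [1]. The two versions agree for $\kappa_2=0$, and we read the $\sigma_y$ as a misprint. Indeed, for $\varrho^\star=\rho_g$ and $\eta=1$ it gives $u=\kappa_1p+\kappa_2x$. The linearization at the target, on the tangent plane of the Bloch sphere, is then
$$\mathrm dx=2(y-x)\,\mathrm dt+2x\,\mathrm dW,\qquad\mathrm dy=2\big((\kappa_2-1)x-y\big)\mathrm dt+2y\,\mathrm dW.$$
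For $\kappa_2>5$ this has the positive Lyapunov exponent $2\sqrt{\kappa_2-1}-4$.

### C. Dynamics of one qubit

Conjugating a qubit and its filter by $\sigma_x$, and changing the signs of its record and of $m$, exchanges the two targets and preserves our assumptions. **In all proofs we therefore take every target equal to $\rho_g$.** Then $z=1-2q$ and $u=\kappa_1p-\kappa_2y$.

**Lemma 1.** *Let the local fields be bounded by $\Lambda$ and the controls be admissible. Fix $l$ and omit it from the notation. Then*
$$\begin{aligned}
\mathrm dp&=\alpha y\,\mathrm dt+4\sqrt\eta\,pq\,\mathrm dW+\mathrm dM,\\
\mathrm dy&=(b-2y-2\alpha z)\,\mathrm dt-2\sqrt\eta\,yz\,\mathrm dW+\mathrm dM',
\end{aligned}\tag{6}$$
*with $|b|\le4\Lambda\sqrt{pq}$. Here $M,M'$ are stochastic integrals against $(W^j)_{j\ne l}$, and each integrand of $M$ has modulus at most $4p$. Solutions of (5) satisfy (6) with $\alpha=u(\gamma)$, $b=2mx$ and $M=M'=0$.*

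*Proof.* Test (2) against $\Pi=(\mathbf 1+\sigma^z_l)/2$ and $\sigma_l^y$. The controls and dissipators of the other qubits do not contribute. Moreover, $[\mathbf H^N,\Pi]=0$ and $\mathrm i[\mathbf H^N,\sigma^y_l]=2\sigma^x_l\mathbf F_l$. This gives (6) with
$$b=2\,\mathrm{tr}(\boldsymbol\rho\,\sigma^x_l\mathbf F_l)=4\,\mathrm{Re}\,\mathrm{tr}\big(\boldsymbol\rho\,\Pi\,\sigma^x_l\mathbf F_l(\mathbf 1-\Pi)\big).$$
The bound on $b$ follows from the Cauchy–Schwarz inequality. The $j$-th integrand of $M$ is $2\sqrt\eta\,(\mathrm{tr}(\boldsymbol\rho\,\Pi\sigma^z_j)-z^jp)$, whose modulus is at most $4p$. The computation for (5) is the same. ∎

## IV. Stabilization

### A. A concave Lyapunov function

The next lemma needs only a lower bound on the noise of an infidelity $r$. An auxiliary process $U$ handles the region $r\approx1$, where this bound degenerates.

**Lemma 2.** *Let $K\ge2$. Let $r\in(0,1]$ and $U$ be Itô processes with deterministic initial values such that*

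1. $\mathfrak d[r]\le Kr^{3/2}$ *and* $\mathfrak v[r]\ge16\eta\,r^2(1-r)^2$;
2. $U\ge-K\sqrt r$ *and* $\mathfrak d[U]\le K\sqrt r-2\eta U$;
3. $\mathfrak d[U]\le-2$ *whenever* $r\ge1-1/K$.

*Then, with $c,C$ depending only on $K$ and $\eta$,*
$$\mathbb E\Big[\sup_{s\ge t}r_s\Big]\le C\big(\sqrt{r_0}+|U_0|\big)e^{-ct},\qquad\limsup_{t\to\infty}\frac{\log r_t}t\le-8\eta\quad\text{a.s.}$$

*Proof.* Set $\delta=1/(2K)\le1/4$. Choose $\lambda>0$ so large that
$$\frac{K^2}{32\eta\lambda\delta^2}\le2\eta\delta^2,\qquad2\eta\delta^2e^{\lambda\delta}\ge K(3K+1),\qquad e^{\lambda/2}\ge K(K+1).$$
Define
$$f(r)=\frac1K\int_0^rs^{-1/2}e^{\lambda(1-\delta-s)}\,\mathrm ds,\qquad V=f(r)+U.$$
We have $f(r)\le C\sqrt r$. Restricting the integral to $[0,r/4]$ gives $f(r)\ge(K+1)\sqrt r$, so $V\ge\sqrt r$.

Since $f'>0$ and $f''=-(\lambda+\frac1{2r})f'<0$, Itô's formula and condition 1 give
$$\mathfrak d[f(r)]\le\frac{\sqrt r}K\,e^{\lambda(1-\delta-r)}\Big(K\sqrt r-4\eta(1+2\lambda r)(1-r)^2\Big).$$
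For $r\le1-\delta$, the last factor is at most
$$K\sqrt r-8\eta\lambda\delta^2r-4\eta\delta^2\le-2\eta\delta^2.$$
For $r\ge1-\delta$, it is at most $K$ and the exponential is at most $1$. Hence $\mathfrak d[f(r)]\le\sqrt r$ everywhere, and $\mathfrak d[f(r)]\le-(3K+1)\sqrt r$ when $r\le1-2\delta$.

Condition 2 implies $\mathfrak d[U]\le3K\sqrt r$. Using this for $r\le1-2\delta$, and condition 3 otherwise, we obtain
$$\mathfrak d[V]\le-\sqrt r.$$
Condition 2 also gives
$$\mathfrak d[V]\le(K+1)\sqrt r-2\eta U\le C_1\sqrt r-2\eta V$$
for some $C_1=C_1(K,\eta)$. Adding $C_1$ times the first bound to the second yields $\mathfrak d[V]\le-cV$, with $c=2\eta/(1+C_1)$.

Thus $e^{ct}V_t$ and $V_t$ are nonnegative local supermartingales, hence supermartingales. The maximal inequality gives $\mathbb P(\sup_{s\ge t}r_s>a)\le V_0e^{-ct}/\sqrt a$. Integrating over $a\in(0,1)$ proves the first claim. In particular, $r_t\to0$ almost surely.

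Finally,
$$\log r_t=\log r_0+\int_0^t\frac{\mathfrak d[r]}{r}\,\mathrm ds+Z_t-\frac12\langle Z\rangle_t, \tag{7}$$
where $Z$ is a continuous local martingale with $\mathfrak v[Z]=\mathfrak v[r]/r^2$. The integral is at most $K\int_0^t\sqrt{r_s}\,\mathrm ds=o(t)$. Also $\liminf\langle Z\rangle_t/t\ge16\eta$, so $Z_t=o(\langle Z\rangle_t)$ by the strong law for martingales. The second claim follows. ∎

### B. Stabilization uniformly in N

**Theorem 1.** *Let the local fields be bounded by $\Lambda$, and consider (R) or (F). There are $c,C>0$, depending only on $\eta,\kappa_1,\kappa_2,\Lambda$, such that the following holds for every $N$, every initial state and every choice of targets.*

- ***Finite-time bound.** For all $l\in[N]$ and $t\ge0$,*
$$\mathbb E\Big[\sup_{s\ge t}p^l_s\Big]\le Cw_l\,e^{-ct}, \tag{8}$$
*where $w_l=\sqrt{p^l_0}$ for (R) and $w_l=(p^l_0+\hat p^l_0)/\sqrt{\hat p^l_0}$ for (F). Consequently,*
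$$\mathbb E\Big[\sup_{s\ge t}\big(1-\mathrm{tr}(\boldsymbol\rho_s\boldsymbol\varrho^\star)\big)\Big]\le Ce^{-ct}\sum_lw_l. \tag{9}$$
- ***Almost sure rate.** Almost surely,*
$$\limsup_{t\to\infty}\frac1t\log\big(1-\mathrm{tr}(\boldsymbol\rho_t\boldsymbol\varrho^\star)\big)\le-8\eta.$$
- ***Mean-field equation.** The solution of (M) satisfies (8), with $\Lambda=1$ and $w=\sqrt{p_0}$, and the same almost sure bound. If $\kappa_2=0$ and $p_0>0$, then $t^{-1}\log p_t\to-8\eta$ almost surely.*

*Proof.* The local target projections commute, so $1-\mathrm{tr}(\boldsymbol\rho\boldsymbol\varrho^\star)\le\sum_lp^l$. It therefore suffices to apply Lemma 2 to each qubit. We omit its index.

*Cases (R) and (M).* Here $\alpha y=\kappa_1py-\kappa_2y^2$, so $|\alpha y|\le Cp$. By Lemma 1, $p$ solves a linear equation with bounded adapted coefficients. If $p_0=0$, then $p\equiv0$ and there is nothing to prove. Otherwise $p_t>0$ for all $t$.

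Take $r=p$ and $U=2y/\kappa_1$. By (6), $\mathfrak d[p]\le2\kappa_1p^{3/2}$ and $\mathfrak v[p]\ge16\eta p^2q^2$. Also
$$\mathfrak d[y]=-2\kappa_1p+4\kappa_1pq+b-2y+2\kappa_2yz.$$
Thus $\mathfrak d[U]\le-4p+C\sqrt{pq}$ and $|U|\le C\sqrt p$. All three conditions of Lemma 2 hold for $K$ large.

For (M) with $\kappa_2=0$, we have $\mathfrak d[p]/p=\kappa_1y\to0$ and $\mathfrak v[p]/p^2=16\eta q^2\to16\eta$. Then (7) gives the exact exponent.

*Case (F).* Write $\kappa=\kappa_1$, so that $\alpha=\kappa\hat p$. The pair $(\hat p,\hat y)$ satisfies (6) with $b=2m\hat x$, with $M=M'=0$, and with $\mathrm dW$ replaced by $\mathrm dW+4\sqrt\eta\,(p-\hat p)\,\mathrm dt$. As above, $\hat p$ stays positive. Take
$$r=1-q\hat q,\qquad\text{so that}\qquad\max(p,\hat p)\le r\le p+\hat p.$$
Itô's formula gives
$$\mathfrak d[r]=\alpha(y\hat q+\hat yq)-16\eta\,q\hat q\hat p^2\le4\kappa r^{3/2}.$$
The coefficient of $\mathrm dW$ in $\mathrm dr$ is $4\sqrt\eta\,q\hat q(p+\hat p)\ge4\sqrt\eta\,r(1-r)$. Hence condition 1 holds.

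To construct $U$, we compute three more drifts:
$$\begin{aligned}
\mathfrak d[p\hat p^{-1/2}]&=\kappa y\hat p^{1/2}-\big(\tfrac\kappa2\hat y+2\eta\hat q^2\big)p\hat p^{-1/2},\\
\mathfrak d[y]&=-2\kappa\hat p+4\kappa\hat pq+b-2y,\\
\mathfrak d[q\hat y]&=q\big(2m\hat x-2\hat y-2\kappa\hat p\hat z+8\eta\hat p\hat y\hat z\big)-\kappa\hat p\,y\hat y.
\end{aligned}$$
Use $\hat q^2\ge1-2\hat p$, $\hat z=1-2\hat q$, and the bounds on $b,y,\hat x,\hat y$. For some $C_0=C_0(\kappa,\Lambda)$, we obtain
$$\begin{aligned}
\mathfrak d[p\hat p^{-1/2}]&\le-2\eta\,p\hat p^{-1/2}+C_0r,\\
\mathfrak d[y]&\le-2\kappa\hat p+C_0\sqrt{rq},\\
\mathfrak d[q\hat y]&\le-2\kappa\hat pq+C_0\sqrt{r(1-r)}.
\end{aligned}\tag{10}$$
Choose $a_1$ so large that $\kappa a_1\ge C_0+4$ and $\eta s^{-1/2}+2\kappa a_1s\ge C_0+3$ for all $s\in(0,1]$. Set $a_2=(a_1C_0)^2/(4\kappa)$ and
$$U=p\hat p^{-1/2}+a_1y+a_2q\hat y.$$
Since $|y|,|\hat y|\le2\sqrt r$, condition 2 follows from (10) for $K$ large.

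For condition 3, choose $\varepsilon\in(0,\frac12]$ with $a_1C_0\sqrt\varepsilon+a_2C_0\varepsilon\le1$. Suppose that $1-r=q\hat q\le\varepsilon^2$. If $q\le\varepsilon$, then $p\ge\frac12$ and
$$\mathfrak d[U]\le-\eta\hat p^{-1/2}-2\kappa a_1\hat p+C_0+1\le-2.$$
Otherwise $\hat q\le\varepsilon$, so $\hat p\ge\frac12$ and
$$\mathfrak d[U]\le C_0-\kappa a_1+\big(a_1C_0\sqrt q-\kappa a_2q\big)+1\le-2,$$
because the term in parentheses is at most $1$. Lemma 2 applies, and $\sqrt{r_0}+|U_0|\le C(p_0+\hat p_0)/\sqrt{\hat p_0}$. ∎

*Remark 2.* The proof of (8) for agent $l$ uses nothing about the other controls except admissibility. In the game of [1], each player can therefore enforce its own local target, at a rate independent of $N$, whatever the others do. In particular, players may use different gains. This proves the two-qubit convergence stated in [1], for positive gains.

### C. Optimality of the preparation time

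**Theorem 2.** *Let $\mathbf H^N$ commute with all $\sigma^z_l$, and let $\boldsymbol\rho_0=\bigotimes_l(\mathbf 1-\varrho^\star_l)$. For any admissible controls with $|\alpha_{t,l}|\le a$, possibly depending on all records, and any $T\ge0$,*
$$\mathbb E\big[\mathrm{tr}(\boldsymbol\rho_T\boldsymbol\varrho^\star)\big]\le\exp\Big(-\frac N4e^{-\nu T}\Big),\qquad\nu=\frac{a^2}\eta+4a.$$

*Proof.* Put $\mu=a/\sqrt\eta$ and, for $t\le T$,
$$\chi^l_t=\tfrac12e^{-\nu T}e^{\mu Y^l_t-\mu^2t/2},\qquad o_{t,l}=\mathbf 1-\chi^l_t\sigma^z_l+e^{\nu(T-t)}(\chi^l_t)^2\,\mathbf 1.$$
Each $o_{t,l}$ is diagonal and positive, since $1-\chi+\chi^2>0$. Its eigenvalue on the target is at least $1$. Hence $O_t=\prod_lo_{t,l}$ satisfies $O_t\ge\boldsymbol\varrho^\star$. It commutes with $\mathbf H^N$ and with every $\sigma_l^z$.

By (3) and $\mathrm d\chi^l=\mu\chi^l\,\mathrm dY^l$, the $\mathbb Q$-drift of $\mathrm{tr}(\boldsymbol\vartheta_tO_t)$ is $\sum_l\mathrm{tr}\big(\boldsymbol\vartheta_t\,g_l\prod_{j\ne l}o_{t,j}\big)$, where
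$$g_l=-2\chi^l_t\big(a\mathbf 1+\alpha_{t,l}\sigma^y_l\big)-4a\,e^{\nu(T-t)}(\chi^l_t)^2(\mathbf 1-\sigma^z_l)\le0.$$
So $\mathrm{tr}(\boldsymbol\vartheta_tO_t)$ is a nonnegative $\mathbb Q$-supermartingale. Therefore
$$\mathbb E\big[\mathrm{tr}(\boldsymbol\rho_T\boldsymbol\varrho^\star)\big]\le\mathrm{tr}(\boldsymbol\rho_0O_0)=\big(1-\tfrac14e^{-\nu T}\big)^N,$$
which implies the claim. ∎

Reaching mean fidelity $1/2$ from this state thus takes time at least $\nu^{-1}\log(N/3)$. The law (4) is bounded by $\kappa_1+\kappa_2$. By (9), it reaches mean fidelity $1-\varepsilon$ from every state by time $c^{-1}\log(CN/\varepsilon)$, under (R) and under (F) with $\hat\gamma_0^l=\mathbf 1/2$. Both loops have the optimal order in $N$.

## V. Uniform-in-Time Propagation of Chaos

We shall represent the closed loop, including its records, by a deterministic Schrödinger equation on a larger space. Stabilization makes the interaction in that equation decay in time. We first prove the deterministic estimate.

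### A. A deterministic estimate

Let $\mathcal K$ be a separable Hilbert space and $\varphi\in\mathcal K$ a unit vector. Put $P=|\varphi\rangle\langle\varphi|$ and $Q=\mathbf 1-P$.

**Lemma 3.** *Let $(A_t)_{t\le T}$ be a strongly measurable family of self-adjoint operators on $\mathcal K$, with $\|A_t\|\le2$ and $\langle\varphi,A_t\varphi\rangle=0$. Set $D_t=\sum_lA_{t,l}$, and let*
$$\Phi_t=\varphi^{\otimes N}-\frac{\mathrm i}{2N}\int_0^tD_s^2\Phi_s\,\mathrm ds. \tag{11}$$
*Suppose that, for some $K,c>0$ and all $t\le T$,*
$$\|A_t\varphi\|+\|A_{t,1}\Phi_t\|\le Ke^{-ct}. \tag{12}$$
*Let $\Gamma_t^{(k)}$ be the reduced state of $\Phi_t$ on the first $k$ factors, and put $\tau=\min(1,t)$. Then, for $k\le N$ and $t\le T$, with $C$ depending only on $K,c$,*
$$\|(\mathbf 1-P_1\cdots P_k)\Phi_t\|^2\le C\tau\frac kN,\qquad\|\Gamma^{(k)}_t-P^{\otimes k}\|_1\le C\sqrt\tau\,\frac kN. \tag{13}$$

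*Proof.* The vector $\Phi_t$ is symmetric and has norm one. Write $\langle O\rangle=\langle\Phi_t,O\Phi_t\rangle$. Let $\mathcal N=\sum_lQ_l$, and let $\Pi_n$ project onto $\{\mathcal N=n\}$.

Let $B$ be bounded and self-adjoint on $\mathcal K$, with $PBP=0$. Then $\sum_lB_l=B^++B^-+B^0$, where
$$B^+=\sum_l(QBP)_l,\qquad B^-=(B^+)^\dagger,\qquad B^0=\sum_l(QBQ)_l.$$
These operators change $\mathcal N$ by $1$, $-1$ and $0$. We have $\pm B^0\le\|B\|\mathcal N$ and, for every vector $\Xi$,
$$\|B^-\Xi\|\le\|B\varphi\|\sum_l\|Q_l\Xi\|\le\|B\varphi\|\sqrt N\,\|\mathcal N^{1/2}\Xi\|.$$
Taking adjoints for $B^+$, we obtain
$$\|B^\pm\Pi_n\|\le\|B\varphi\|\sqrt{N(n+1)},\qquad\|B^0\Pi_n\|\le\|B\|\,n. \tag{14}$$

*Step 1: number of excitations.* For $n'\ne n$, the block $\Pi_{n'}D_t^2\Pi_n$ vanishes unless $|n-n'|\le2$, and each of its terms contains a factor $A_t^\pm$. By (14) and $n\le N$, its norm is at most $C\|A_t\varphi\|N(n+1)$. Since $|n^2-n'^2|\le C(n+1)$,
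$$\frac{\mathrm d}{\mathrm dt}\langle\mathcal N^2\rangle=\frac{\mathrm i}{2N}\langle[D_t^2,\mathcal N^2]\rangle\le Ce^{-ct}\big(1+\langle\mathcal N^2\rangle\big).$$
Hence $\langle\mathcal N\rangle\le\langle\mathcal N^2\rangle\le C\tau$. The first bound in (13) follows from symmetry and $\mathbf 1-P_1\cdots P_k\le\sum_{l\le k}Q_l$. Moreover, (14) now gives
$$\Big\|\sum_lB_l\Phi_t\Big\|\le C\big(\sqrt N\,\|B\varphi\|+\|B\|\big). \tag{15}$$

*Step 2: one particle.* By (15), $\|D_t\Phi_t\|\le C(\sqrt Ne^{-ct}+1)$. By (12), also $\|D_t\Phi_t\|\le KNe^{-ct}$. Since $\min(1,s)\le\sqrt s$, these bounds give
$$\|D_t\Phi_t\|\le C\sqrt N\,e^{-ct/2}. \tag{16}$$
Set $\delta_t=\|\Gamma^{(1)}_t-P\|_1$. For a self-adjoint $O$ on $\mathcal K$ with $\|O\|\le1$, put $E=\mathrm i[A_t,O]$ and $\beta=\langle\varphi,E\varphi\rangle$. By symmetry,
$$\frac{\mathrm d}{\mathrm dt}\langle O_1\rangle=\frac1N\mathrm{Re}\langle D_t\Phi_t,E_1\Phi_t\rangle=\beta\langle A_{t,1}\rangle+\frac1{N^2}\mathrm{Re}\Big\langle D_t\Phi_t,\sum_l(E-\beta)_l\Phi_t\Big\rangle.$$
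Here $|\beta|\le2Ke^{-ct}$ and $|\langle A_{t,1}\rangle|\le2\delta_t$. Apply (16), and (15) with $B=E-\beta$. Integrating and taking the supremum over $O$ gives
$$\delta_t\le C\int_0^t\big(e^{-cs}\delta_s+N^{-1}e^{-cs/2}\big)\mathrm ds.$$
Gronwall's lemma yields $\delta_t\le C\tau/N$.

*Step 3: $k\ge2$ particles.* Let $v=\Gamma^{(k)}_t\varphi^{\otimes k}$. Decompose $\Gamma_t^{(k)}$ into four blocks with respect to $P^{\otimes k}$. Since $v$ is symmetric, $\|(\mathbf 1-P^{\otimes k})v\|^2\le k\|Q_1v\|^2$, and so
$$\|\Gamma^{(k)}_t-P^{\otimes k}\|_1\le2\langle\mathbf 1-P_1\cdots P_k\rangle+2\sqrt k\,\|Q_1v\|. \tag{17}$$
Set $R=\mathbf 1-P_2\cdots P_k$. Then
$$\|Q_1Rv\|^2\le\langle Q_1R\rangle\le(k-1)\langle Q_1Q_2\rangle\le\frac k{N^2}\langle\mathcal N^2\rangle.$$
The remaining part of $Q_1v$ has the form $Q_1(\mathbf 1-R)v=\xi\otimes\varphi^{\otimes(k-1)}$, with $\xi\perp\varphi$. For a unit vector $\xi'\perp\varphi$, put $G=|\varphi\rangle\langle\xi'|$, so that $G=GQ$. Then
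$$|\langle\xi',\xi\rangle|=|\langle G_1\rangle-\langle G_1R\rangle|\le\delta_t+\langle Q_1R\rangle^{1/2}.$$
Thus $\|Q_1v\|\le C\sqrt{\tau k}/N$, and (17) completes the proof. ∎

### B. The mean-field limit

Let $\boldsymbol\rho_t^{[k]}$ be the reduced state of the first $k$ qubits, and let $Y^{[k]}=(Y^1,\dots,Y^k)$.

**Theorem 3.** *Take the coupling (1), a common target $\varrho^\star$, $\kappa_2=0$, and $\boldsymbol\rho_0=\gamma_0^{\otimes N}$, where $\gamma_0\ne\varrho^\star$ may be mixed. Let $(\gamma^l,\bar Y^l)$ be independent copies of the solution of (M) from $\gamma_0$ and its record. Run (F) with $\hat\gamma_0^l=\gamma_0$ and $m_t=\mathbb E\,\mathrm{tr}(\gamma^1_t\sigma_z)$. There is $C=C(\eta,\kappa_1)$ such that the following holds for all $1\le k\le N$.*

- ***Observables.** For all $t\ge0$ and every measurable matrix-valued function $O$ of $k$ records on $[0,t]$ with $\|O\|\le1$,*
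$$\Big|\mathbb E\,\mathrm{tr}\big(\boldsymbol\rho_t^{[k]}O(Y^{[k]})\big)-\mathbb E\,\mathrm{tr}\big((\gamma^1_t\otimes\dots\otimes\gamma^k_t)\,O(\bar Y^{[k]})\big)\Big|\le C\min(1,\sqrt t)\,\frac kN. \tag{18}$$
- ***Entire trajectories.** The laws of $(\hat\gamma^l,Y^l)_{l\le k}$ and $(\gamma^l,\bar Y^l)_{l\le k}$, as paths on $[0,\infty)$, are within $Ck/N$ in total variation.*
- ***Conditional states.** We have*
$$\sup_{t\ge0}\mathbb E\,\big\|\boldsymbol\rho_t^{[k]}-\hat\gamma_t^1\otimes\dots\otimes\hat\gamma_t^k\big\|_1^2\le C\frac kN. \tag{19}$$
- ***Optimality of (18) in $N$.** If the Bloch coordinates of $\gamma_0$ satisfy $x_0z_0\ne0$, there is $t_0>0$ such that, for all $N\ge2$,*
$$\big|\mathbb E\,\mathrm{tr}(\rho^1_{t_0}\sigma_y)-\mathbb E\,\mathrm{tr}(\gamma^1_{t_0}\sigma_y)\big|\ge\frac{|x_0z_0|\,t_0}N.$$

*Proof.* Fix $T>0$. No constant below depends on $T$. The filter equation has a unique strong solution, so $\hat\gamma^l_t=\hat\gamma_t(Y^l)$ and $\alpha_{t,l}=\alpha_t(Y^l)$ for functionals independent of $l$ and $N$.

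*Step 1: the one-particle space.* Let $(Y,\tilde Y)$ be a two-dimensional Wiener process under a reference measure, with filtration $(\mathcal G_t)$. Put
$$\zeta=\sqrt\eta\,Y+\mathrm i\sqrt{1-\eta}\,\tilde Y,\qquad\mathcal K_t=L^2(\mathcal G_t;\mathbb C^2\otimes\mathbb C^2),\qquad\mathcal K=\mathcal K_T.$$
Qubit operators act on the first factor $\mathbb C^2$. Let $\psi_0\in\mathbb C^2\otimes\mathbb C^2$ purify $\gamma_0$, and let $S_t$ be the invertible matrix solution of
$$\mathrm dS_t=\Big(-\mathrm i\big(m_t\sigma_z+\alpha_t(Y)\sigma_x\big)-\tfrac12\Big)S_t\,\mathrm dt+\sigma_zS_t\,\mathrm d\zeta_t,\qquad S_0=\mathbf 1.$$
Since $\mathrm d\zeta\,\mathrm d\bar\zeta=\mathrm dt$ and the coefficients are bounded, $S_t^\dagger S_t$ is a martingale. Multiplication by $S_TS_t^{-1}$ is therefore an isometry $\mathcal I_t:\mathcal K_t\to\mathcal K$. Define
$$\psi_t=S_t\psi_0,\qquad\varphi=\psi_T=\mathcal I_t\psi_t,\qquad A_t=\mathcal I_t(\sigma_z-m_t)\mathcal I_t^\dagger.$$
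Then $A_t$ is self-adjoint, $\|A_t\|\le2$, and
$$A_t\mathcal I_t=\mathcal I_t(\sigma_z-m_t). \tag{20}$$
The family $(A_t)$ is strongly measurable. Indeed, $\mathcal I_t^\dagger h$ equals $(S_t^\dagger)^{-1}$ times the conditional expectation of $S_T^\dagger h$ given $\mathcal G_t$, which has a continuous version.

*Step 2: the N-particle equation.* Identify $\mathcal K^{\otimes N}$ with the $L^2$ space of $N$ independent copies $(Y^l,\tilde Y^l)$. Up to a scalar, the controlled Hamiltonian in (2) equals
$$\mathbf H_t=\sum_l\big(m_t\sigma^z_l+\alpha_t(Y^l)\sigma^x_l\big)+\mathbf G_t,\qquad\mathbf G_t=\frac1{2N}\Big(\sum_l(\sigma^z_l-m_t)\Big)^2.$$
Let $\Psi_0=\psi_0^{\otimes N}$ and
$$\mathrm d\Psi_t=\big(-\mathrm i\mathbf H_t-\tfrac N2\big)\Psi_t\,\mathrm dt+\sum_l\sigma^z_l\Psi_t\,\mathrm d\zeta^l_t.$$
Apply Itô's formula to $\Psi_t\Psi_t^\dagger$, trace out the purifying factors, and average over the $\tilde Y^l$. The result solves (3), so it equals $\boldsymbol\vartheta_t$. For a bounded matrix-valued function $O$ of the records up to time $t$, acting by multiplication, we deduce
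$$\langle\Psi_t,O\Psi_t\rangle=\mathbb E\,\mathrm{tr}(\boldsymbol\rho_tO). \tag{21}$$

The same construction applied to $\psi_t$ gives the linear one-qubit filter with control $\alpha(Y)$. Its normalization is $\hat\gamma_t(Y)$, by pathwise uniqueness. Under the associated physical measure, $\hat\gamma(Y)$ solves (5) with the given $m$. Thus $(\hat\gamma(Y),Y)$ has the law of $(\gamma^1,\bar Y^1)$ under that measure, and
$$\langle\psi_t^{\otimes k},O\psi_t^{\otimes k}\rangle=\mathbb E\,\mathrm{tr}\big((\gamma^1_t\otimes\dots\otimes\gamma^k_t)\,O(\bar Y^{[k]})\big). \tag{22}$$

Set $\Phi_t=\mathcal I_t^{\otimes N}\Psi_t$, so that $\Phi_T=\Psi_T$. The tensor product of the $N$ copies of $S_t$ is the fundamental solution of the equation for $\Psi$ without $\mathbf G_t$. Variation of constants gives
$$\Phi_t=\varphi^{\otimes N}-\mathrm i\int_0^t\mathcal I_s^{\otimes N}\mathbf G_s\Psi_s\,\mathrm ds.$$
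By (20), this is equation (11).

*Step 3: decay of the interaction.* Let $p_t$ be the infidelity in (M), and $p^1_t$ that of the first qubit in (F). By (20)–(22), $\langle\varphi,A_t\varphi\rangle=0$ and
$$\|A_t\varphi\|^2=1-m_t^2\le4\,\mathbb E[p_t],$$
$$\|A_{t,1}\Phi_t\|\le\|(\sigma^z_1+\mathbf 1)\Psi_t\|+|1+m_t|=2\,\mathbb E[p^1_t]^{1/2}+2\,\mathbb E[p_t].$$
Theorem 1 applies to both loops, with $w_1=2\sqrt{p_0}\le2$ for (F). Hence (12) holds with constants depending only on $\eta$ and $\kappa_1$.

Lemma 3 at time $T$, together with (21) and (22), proves (18). Scalar functions $O$ bound the total variation distance between the laws of the records on $[0,T]$. Letting $T\to\infty$ gives the bound on the half-line. The filters are the same functional of the records in both systems, which proves the second statement.

*Step 4: conditional states.* Let $\Psi'=P_1\cdots P_k\Psi_T$. Fix the records $\mathbf Y$, and regard $\Psi_T(\mathbf Y)$ and $\Psi'(\mathbf Y)$ as vectors in the $L^2$ space of the variables $\tilde Y^l$. After normalization, the first has reduced state $\boldsymbol\rho_T^{[k]}$ on the first $k$ qubits. The second, when nonzero, has reduced state $\bigotimes_{l\le k}\hat\gamma^l_T$, because $\Psi'$ has the tensor factor $\psi_T^{\otimes k}$.

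The pure states defined by nonzero vectors $v,v'$ are at trace-norm distance at most $2\|v-v'\|/\|v\|$. Partial traces contract the trace norm, so
$$\Big\|\boldsymbol\rho_T^{[k]}-\bigotimes_{l\le k}\hat\gamma^l_T\Big\|_1^2\,\|\Psi_T(\mathbf Y)\|^2\le4\,\|\Psi_T(\mathbf Y)-\Psi'(\mathbf Y)\|^2.$$
This also holds when $\Psi'(\mathbf Y)=0$. Since $\|\Psi_T(\mathbf Y)\|^2=\mathrm{tr}\,\boldsymbol\vartheta_T$, integrating under $\mathbb Q$ and using (13) gives (19).

*Step 5: optimality.* Let $x_t,y_t,z_t$ be the coordinates of the solution $\gamma_t$ of (M), and set $\Delta_t=\mathbb E\,\mathrm{tr}(\rho_t^1\sigma_y)-\mathbb E[y_t]$. By Lemma 1 and its proof,
$$\begin{aligned}
\dot\Delta_t={}&2\Big(1-\frac1N\Big)\mathbb E\,\mathrm{tr}(\boldsymbol\rho_t\sigma^x_1\sigma^z_2)-2m_t\mathbb E[x_t]-2\Delta_t\\
&-2\Big(\mathbb E\big[\alpha_{t,1}\mathrm{tr}(\rho^1_t\sigma_z)\big]-\mathbb E[u(\gamma_t)z_t]\Big).
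\end{aligned}$$
Apply (18) to $\sigma_x\otimes\sigma_z$, $\sigma_y$ and $\alpha_t(Y)\sigma_z/\kappa_1$. This gives
$$\big|N\dot\Delta_t+2m_t\mathbb E[x_t]\big|\le C\sqrt t.$$
The function $m_t\mathbb E[x_t]$ is continuous, independent of $N$, and equal to $x_0z_0$ at $t=0$. Hence $|N\dot\Delta_t+2x_0z_0|\le|x_0z_0|$ on an interval $[0,t_0]$ independent of $N$. Integrating from $\Delta_0=0$ proves the last statement. ∎

## VI. Conclusions

Local feedback stabilizes monitored qubits with diagonal interactions and bounded local fields at a rate independent of their number. With proportional feedback and local filters, the mean-field Ising equation describes the closed loop from identical product data for all times. Theorem 3 uses that each control depends on one record only, and we have not proved its analogue for the reduced-state feedback (R). The best constant $c$ in (8) and interactions that do not commute with the measurements are also left open.

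## References

[1] S. Chalal, N. H. Amini, H. Amini, M. Laurière. Dynamic programming principle and stabilization for mean-field quantum filtering systems. arXiv:2602.12472, 2026.

[2] L. Bouten, R. van Handel, M. R. James. An introduction to quantum filtering. *SIAM J. Control Optim.* 46, 2007.

[3] M. Mirrahimi, R. van Handel. Stabilizing feedback controls for quantum systems. *SIAM J. Control Optim.* 46, 2007.

[4] K. Tsumura. Global stabilization of N-dimensional quantum spin systems via continuous feedback. *American Control Conference*, 2007.

[5] W. Liang, N. H. Amini, P. Mason. On exponential stabilization of N-level quantum angular momentum systems. *SIAM J. Control Optim.* 57, 2019.

[6] W. Liang, N. H. Amini, P. Mason. On the robustness of stabilizing feedbacks for quantum spin-1/2 systems. arXiv:2004.05638, 2020.

[7] W. Liang, D. Dong. Stabilization of time-varying perturbed quantum systems via reduced filters. arXiv:2511.07949, 2025.

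[8] G. Cardona, A. Sarlette, P. Rouchon. Exponential stabilization of quantum systems under continuous non-demolition measurements. *Automatica* 112, 2020.

[9] V. N. Kolokoltsov. Quantum mean-field games. *Ann. Appl. Probab.* 32, 2022.

[10] V. N. Kolokoltsov. Quantum filtering and propagation of chaos for open quantum systems, with applications to quantum feedback control and quantum mean-field games. arXiv:2607.08507, 2026.

[11] S. Chalal, N. H. Amini, G. Guo. On the mean-field Belavkin filtering equation. arXiv:2303.09667, 2023.

[12] H. Amini, N. H. Amini, S. Chalal, G. Guo. Graphon quantum filtering systems. arXiv:2506.12249, 2025.

[13] G. Guo. Propagation of chaos for Belavkin equations beyond pure states. arXiv:2606.29557, 2026.

[14] W. Liang, J. Zhang, G. Guo, D. Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111, 2026.

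[15] I. Rodnianski, B. Schlein. Quantum fluctuations and rate of convergence towards mean field dynamics. *Comm. Math. Phys.* 291, 2009.

[16] P. Pickl. A simple derivation of mean field limits for quantum systems. *Lett. Math. Phys.* 97, 2011.

[17] L. Chen, J. O. Lee, B. Schlein. Rate of convergence towards Hartree dynamics. *J. Stat. Phys.* 144, 2011.

[18] J. Lee. On the time dependence of the rate of convergence towards Hartree dynamics for interacting bosons. arXiv:1809.05409, 2018.

[19] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* 4, 2023.

[20] A. Barchielli, M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case.* Springer, 2009.
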